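\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tri}{\mathrm{tridiag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\per}{\operatorname{per}}

\title{Computing entries of the exponential of complex tridiagonal Toeplitz matrices: a damping threshold between polynomial time and \#P-hardness}
\author{Claude}
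\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A tridiagonal Toeplitz matrix $\tri(a,b,c)$ is described by three numbers and its size $n$. Tatari and Hamadi [arXiv:2011.02295] approximate its exponential at a cost that is independent of $n$ but grows with the norm of the matrix, and for discretized differential equations this norm is a power of $n$. We study when both dependences can be made polylogarithmic. Consider the dissipative complex matrices, given in binary, that satisfy $(|a|+|c|)^{\gamma}\le 1+|a+\bar c|$. For $\gamma\ge 1/2$, we show that any entry of the exponential can be computed with absolute error $2^{-p}$ in time polynomial in $p$ and the length of the input, with no assumption of symmetry or sectoriality. For every fixed $0\le\gamma<1/2$ the same problem is \#P-hard, already for error $1/n$ and for the heat equation matrix $\mu\,\tri(1,-2,1)$ with complex $\mu$. In fact, one row of one such exponential lists the permanents of all $r\times r$ zero--one matrices, although the matrix is described by polynomially many bits in $r$. Consequently, unless the polynomial hierarchy collapses, no format of polynomial size with polynomial-time access to entries represents all these exponentials. We also prove \#P-hardness without damping, for the function $\varphi_1$ of skew-Hermitian tridiagonal Toeplitz matrices and for the exponential of skew-Hermitian block tridiagonal Toeplitz matrices with $2\times2$ blocks.
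\end{abstract}

\section{Introduction}

The matrix exponential is the solution operator of a linear system of differential equations, and there is a large literature on its computation \cite{Higham}. When the method of lines is applied to a diffusion, convection--diffusion or Schr\"odinger equation with constant coefficients on an interval, the matrix is tridiagonal and Toeplitz. It is then determined by three numbers and its size $n$. One would like to obtain any entry of its exponential at a cost that depends only on the length of this short description.

Several methods go part of the way. Strang and MacNamara \cite{Strang} showed that functions of the second difference matrix are Toeplitz plus Hankel, and approximated the entries of the exponential by Bessel functions. Tatari and Hamadi \cite{TH} analyzed this approximation, extended it to non-symmetric matrices, and truncated it to a band, so that its cost does not depend on $n$. Such truncations rest on decay bounds of the kind proved in \cite{Iserles,BS}. For wider bands there are the quasi-Toeplitz arithmetic of \cite{BM,BMM} and the submatrix method of \cite{HMS}, and dense Toeplitz matrices are treated through their displacement rank in \cite{KL}.

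Independence of $n$ is obtained in these works for a fixed symbol. For the heat equation, however, the off-diagonal entry is proportional to $\Delta t/(\Delta x)^2$. As the mesh is refined with $\Delta t$ fixed, the required bandwidth grows at least in proportion to $n$. For Hermitian or sectorial matrices this can be avoided by applying a quadrature rule to the Cauchy integral \cite{TW}, since the resolvent is known explicitly. That approach deteriorates as oscillation comes to dominate damping. Our aim is to find how much damping is needed.

We call $\A_n=\tri(a,b,c)\in\mathbb{C}^{n\times n}$ \emph{dissipative} if $\re(b)+|a+\bar c|\le 0$. This says that the symbol has nonpositive real part, and it implies $\|\exp(\A_n)\|_2\le1$. It is only a normalization, because a change of $b$ multiplies the exponential by a scalar. The number $|a+\bar c|$ is twice the modulus of the off-diagonal entries of the Hermitian part of $\A_n$, and it measures the diffusive damping. For $\gamma\ge0$ put
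\begin{equation}\label{class}
\CC_\gamma=\big\{\A_n \text{ dissipative}:\ (|a|+|c|)^\gamma\le 1+|a+\bar c|\big\},
\qquad
\kappa(\A_n)=\frac{|a|+|c|}{1+|a+\bar c|^2}.
\end{equation}
The \emph{entry problem} is to compute $(\exp(\A_n))_{ij}$ with absolute error at most $2^{-p}$, where $n,i,j$ and the rational real and imaginary parts of $a,b,c$ are written in binary with $L$ bits in total. Thus $n$ and $\|\A_n\|_2$ may be exponentially large in $L$.

Here we show that the complexity of this problem changes exactly at $\gamma=1/2$ (Corollary \ref{dichotomy}). For every dissipative matrix it can be solved in time polynomial in $L$, $p$ and $\kappa(\A_n)$, and hence in polynomial time on $\CC_\gamma$ for $\gamma\ge1/2$. For each fixed $\gamma<1/2$ it is \#P-hard on $\CC_\gamma$, even for complex multiples of $\tri(1,-2,1)$ and for the modest accuracy $1/n$. The hard matrix depends only on the size of the counting problem, and the instance is selected by the column index. Therefore the obstruction applies to any compressed representation of the exponential that gives fast access to its entries, however long it takes to construct (Corollary \ref{format}).

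Hardness results for entries of matrix functions are known for general sparse matrices, where the matrix encodes a quantum circuit \cite{JW,MS,Cifuentes}. A tridiagonal Toeplitz matrix leaves no room for such an encoding, and its eigenvalues and eigenvectors are explicit. Both of our results come instead from exponential sums. The algorithm uses Hiary's evaluation of quadratic sums \cite{Hiary1}, and absorbs the higher terms of the phase into a polynomial weight, as is done in \cite{Hiary2}. For sums in many variables, Cai, Chen, Lipton and Lu \cite{CCLL} proved that quadratic phases are tractable and that certain phases of higher degree are \#P-hard. Our sums have one variable and a prescribed phase. We store the counting problem in the digits of the matrix entry and recover it by van der Corput's transformation \cite{GK}.

The lower bounds are worst-case statements about time polynomial in $\log n$. They do not conflict with the use of the fast sine transform, whose cost is nearly linear in $n$. The hard tridiagonal matrices are not real. Real matrices in $\CC_\gamma$ turn out to be tractable for every fixed $\gamma>0$, and we do not settle the entry problem for scalar skew-Hermitian tridiagonal matrices. The exponents in our polynomial bounds are not optimized, and we report no numerical experiments.

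The paper is arranged as follows. Section \ref{sec:sym} gives the algorithm for symmetric matrices, and Section \ref{sec:nonsym} extends it to non-symmetric ones. Section \ref{sec:hard} proves hardness below the threshold. Section \ref{sec:pde} applies the results to discretized differential equations, including undamped ones, and Section \ref{sec:concl} concludes.

\subsubsection*{Notations}
In $\tri(a,b,c)$ the subdiagonal entry is $a$. We write $\K_n=\tri(1,-2,1)$, $N=n+1$, $\ii=\sqrt{-1}$ and $\ee(x)=\exp(2\pi\ii x)$. A complex number is called rational if its real and imaginary parts are. The letter $C$ and the constants in $\OO(\cdot)$ are absolute. Time means the number of bit operations, and ``polynomial time'' for the entry problem means polynomial in $L$ and the integer $p\ge1$. It suffices to reach the error $\OO(2^{-p})$, since $p$ can be increased by a constant. We use freely that elementary functions can be evaluated in polynomial time. In particular, $\exp(\zeta)$ can be computed with absolute error $2^{-p}$ in time polynomial in $p$, $\log(2+|\zeta|)$ and $\max\{\re(\zeta),0\}$. When an algorithm branches on an irrational quantity, the cases overlap, so that an approximation suffices to select a valid one.

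\section{Exponential of symmetric tridiagonal Toeplitz matrices}\label{sec:sym}

Since $\tri(\mu,b,\mu)=(b+2\mu)\I+\mu\K_n$, we consider $\mu\K_n$ with $\mu=s+\ii t$ and $s\ge0$. Let $\theta_k=\pi k/N$. For $k=1,\ldots,n$, the matrix $\K_n$ has the eigenvalue $-(2-2\cos\theta_k)$ and the unit eigenvector with components $\sqrt{2/N}\sin(j\theta_k)$. Hence
\begin{equation}\label{spectral}
(\exp(\mu\K_n))_{ij}=\frac2N\sum_{k=1}^n \exp\big(-\mu(2-2\cos\theta_k)\big)\sin(i\theta_k)\sin(j\theta_k)=G(i-j)-G(i+j),
\end{equation}
where
\begin{equation}\label{G}
G(\nu)=\frac1{2N}\sum_{|k|\le n}\exp\big(-\mu(2-2\cos\theta_k)+\ii\nu\theta_k\big).
\end{equation}
This is the exact Toeplitz minus Hankel form of \cite{Strang}. The same diagonalization gives
\begin{equation}\label{lip}
\|\exp(\mu\K_n)-\exp(\mu'\K_n)\|_2\le4|\mu-\mu'|,\qquad \re(\mu),\re(\mu')\ge0,
\end{equation}
so $\mu$ may be rounded to a rational number when needed. We will also use
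\begin{equation}\label{cos}
2-2\cos\theta\ge 4\theta^2/\pi^2,\qquad -\pi\le\theta\le\pi.
\end{equation}

The following result is \cite[Theorem 1.1]{Hiary1}, expressed in terms of bit operations.

\begin{thm}[\cite{Hiary1}]\label{hiary}
For integers $K\ge1$, $l\ge0$, $q\ge1$ and numbers $\alpha,\beta\in[0,1)$, the sum
\[
\sum_{k=0}^K (k/K)^l\,\ee(\alpha k+\beta k^2)
\]
can be computed with absolute error $2^{-q}$ in time polynomial in $l$, $q$ and $\log K$.
\end{thm}

Only $\OO(q+\log K)$ bits of $\alpha$ and $\beta$ affect the sum at this accuracy. We also need a standard property of the trapezoidal rule, see \cite{TW}.

\begin{lem}\label{taylor}
Let $R(x)=\sum_{l\ge0} r_lx^l$ be analytic with $|R(x)|\le2^B$ for $|x|\le2$, and let
$\tilde r_l=J^{-1}\sum_{k=0}^{J-1}R(\ee(k/J))\,\ee(-kl/J)$ for $0\le l<J$. Then
\[
\sum_{l<J}|\tilde r_l-r_l|+\sum_{l\ge J}|r_l|\le2^{B+2-J},\qquad \sum_{l<J}|\tilde r_l|\le 2^{B+1}.
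\]
In particular, $\sum_{l<J}\tilde r_lx^l$ differs from $R(x)$ by at most $2^{B+2-J}$ for $|x|\le1$.
\end{lem}
\begin{proof}
Cauchy's estimate gives $|r_l|\le2^{B-l}$, and $\tilde r_l=\sum_{m\ge0}r_{l+mJ}$.
\end{proof}

The damping restricts \eqref{G} to frequencies of order $s^{-1/2}$. On this range the phase differs from a quadratic one by about $|\mu|/s^2$, which explains the parameter in the next theorem.

\begin{thm}\label{symalg}
Let $\mu=s+\ii t$ be rational with $s\ge0$, and let $\kappa_0=|\mu|/(1+s^2)$. Any entry of $\exp(\mu\K_n)$ can be computed with absolute error $2^{-p}$ in time polynomial in $L$, $p$ and $\kappa_0$.
\end{thm}
\begin{proof}
By \eqref{spectral} it is enough to compute $G(\nu)$. Let $K$ be the largest integer in $[0,n]$ with $sK^2\le pN^2$. By \eqref{cos}, the terms with $|k|>K$ contribute at most $e^{-4p}$ to \eqref{G}. If $K=0$, a single term remains. So let $K\ge1$. We have $\theta_K\le\pi$ and $s\theta_K^2\le\pi^2p$, and therefore
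\[
|\mu|\theta_K^4=\kappa_0(1+s^2)\theta_K^4\le2\pi^4\kappa_0p^2 .
\]
Consider the entire function
\[
R(x)=\exp\Big(-s\theta_K^2x^2+\mu\big(\theta_K^2x^2-2+2\cos(\theta_Kx)\big)\Big).
\]
Since $|\zeta^2-2+2\cos\zeta|\le C|\zeta|^4$ for complex $|\zeta|\le2\pi$, we have $|R(x)|\le 2^B$ for $|x|\le2$, with a positive integer $B=\OO((1+\kappa_0)p^2)$. Moreover,
\[
\exp\big(-\mu(2-2\cos\theta_k)\big)=R(k/K)\exp(-\ii t\theta_k^2).
\]
Lemma \ref{taylor} with $J=B+p$ now gives
\[
G(\nu)=\frac1{2N}\sum_{l<J}\tilde r_l\sum_{|k|\le K}\Big(\frac kK\Big)^l\,\ee\Big(\frac{\nu k}{2N}-\frac{\pi tk^2}{2N^2}\Big)+\OO(2^{-p}).
\]
We split each inner sum according to the sign of $k$, reduce the coefficients of the phase modulo $1$, and apply Theorem \ref{hiary} with $q=B+p$. The coefficients $\tilde r_l$ are computed with error $2^{-p}/J$ from $J$ values of $R$. The total error is $\OO(2^{-p})$, and all steps take time polynomial in $L$ and $J$.
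\end{proof}

\section{Non-symmetric tridiagonal Toeplitz matrices}\label{sec:nonsym}

In \cite{TH} the matrix $\A_n=\tri(a,b,c)$ is reduced to a symmetric one by a diagonal similarity. When $|a|>|c|$, this can amplify errors by $|a/c|^{(n-1)/2}$, and compensating for that factor may take exponentially many bits. We will use the similarity only when the factor is moderate. In the other case, a few reflections of the solution on the infinite lattice are enough.

\subsection{The infinite lattice}
For dissipative $\A_n$ and $\nu\in\Z$, define
\begin{equation}\label{g}
g(\nu)=\frac1{2\pi}\int_0^{2\pi}\exp(\Phi(\theta))\,\mathrm{d}\theta,\qquad \Phi(\theta)=b+ae^{\ii\theta}+ce^{-\ii\theta}-\ii\nu\theta .
\end{equation}
For real $\theta$ we have $\re\Phi(\theta)=\re(b)+\re\big((a+\bar c)e^{\ii\theta}\big)\le0$, so $|g(\nu)|\le1$. This is a scaled Bessel function whose order and argument may both be exponentially large. We evaluate it by combining a graded partition with repeated integration by parts, a familiar device for oscillatory integrals \cite{IN}.

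\begin{lem}\label{free}
For dissipative $\A_n$, the value $g(\nu)$ can be computed with absolute error $2^{-p}$ in time polynomial in $L$, $p$ and $\log(2+|\nu|)$.
\end{lem}
\begin{proof}
With $w=e^{\ii\theta}$ we have $\Phi'(\theta)=\ii w^{-1}(aw^2-\nu w-c)$. The case $\Phi'\equiv0$ is trivial. Otherwise $\Phi'$ is a constant multiple of $w^m\prod_l(w-w_l)$, where $|m|\le1$ and there are at most two roots $w_l$, all nonzero. Let $Z$ consist of $0$ and the arguments of the $w_l$, together with their translates by $2\pi\Z$. For complex $\theta$ let $\delta(\theta)\in[0,\pi]$ be the distance from $\re(\theta)$ to $Z$. Then $|w-w_l|\ge|w|\sin(\min\{\delta,\pi/2\})\ge|w|\delta/\pi$, so
\begin{equation}\label{logder}
\left|\Phi''(\theta)/\Phi'(\theta)\right|\le1+2\pi/\delta(\theta)\le10/\delta(\theta).
\end{equation}

The points of $Z$ are computed by the quadratic formula. By grading geometrically towards them, we partition $[0,2\pi]$, apart from a set of measure $\OO(2^{-p})$, into $\OO(p)$ intervals $[x-\rho,x+\rho]$ whose endpoints are rational with $\OO(p)$ bits and which satisfy $\delta(x)\ge200\rho$. The omitted set contributes $\OO(2^{-p})$ to the integral. Fix one interval and put $\lambda=\rho|\Phi'(x)|$. By \eqref{logder},
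\[
\lambda/2\le\rho|\Phi'(\theta)|\le2\lambda,\qquad |\theta-x|\le4\rho .
\]
It is enough to integrate over this interval with error $\OO(\rho2^{-p})$.

If $\lambda\le8p$, then $|\exp(\Phi(x+\rho y))|\le e^{32p}$ for $|y|\le2$. We apply Lemma \ref{taylor} with $J=\OO(p)$ and integrate the resulting polynomial.

If $\lambda\ge4p$, put $F_0=1$ and $F_{l+1}=-(F_l/\Phi')'$. Integration by parts gives
\[
\int_{x-\rho}^{x+\rho}e^{\Phi}\,\mathrm{d}\theta=\sum_{l=0}^{p-1}\Big[\frac{F_l}{\Phi'}e^{\Phi}\Big]_{x-\rho}^{x+\rho}+\int_{x-\rho}^{x+\rho}F_p\,e^{\Phi}\,\mathrm{d}\theta .
\]
For $l\le p$ we have $|F_l|\le2^{-l}$ on the disc $|\theta-x|\le(4-l/p)\rho$. Indeed, by Cauchy's estimate on circles of radius $\rho/p$, each step multiplies the bound by at most $2p/\lambda\le1/2$. Thus the last integral is at most $2\rho2^{-p}$ in modulus.

It remains to compute the boundary terms. At either endpoint, the function $u(y)=1/(\rho\Phi'(x\pm\rho+\rho y))$ is analytic and bounded by $1$ for $|y|\le2$, and the recursion reads $F_{l+1}=-\mathrm{d}(uF_l)/\mathrm{d}y$. Lemma \ref{taylor} provides the first $p$ Taylor coefficients of $u$. The required values follow by truncated power series arithmetic, which amplifies errors by at most $(2p)^{\OO(p)}$.
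\end{proof}

\subsection{The finite matrix}

\begin{thm}\label{alg}
For every dissipative $\A_n=\tri(a,b,c)$, any entry of $\exp(\A_n)$ can be computed with absolute error $2^{-p}$ in time polynomial in $L$, $p$ and $\kappa(\A_n)$.
\end{thm}
\begin{proof}
By transposition we may assume $|a|\ge|c|$. If $c=0$, the matrix is triangular and $(\exp(\A_n))_{ij}=g(i-j)$, so Lemma \ref{free} applies. Otherwise choose $z$ with $z^2=ac$ and $s:=\re(z)\ge0$. Put $\varrho=a/z$ and $\eta=\log|\varrho|\ge0$. The similarity with $\mathrm{diag}(\varrho,\ldots,\varrho^n)$ gives
\begin{equation}\label{similar}
(\exp(\A_n))_{ij}=\varrho^{\,i-j}e^{b+2z}(\exp(z\K_n))_{ij}.
\end{equation}

\emph{Case 1: $N\eta\ge p$.} Let $g_0(\nu)=g_0(-\nu)$ be the Fourier coefficients of $\exp(b+2z\cos\theta)$. Since $aw+c/w=z(\varrho w+(\varrho w)^{-1})$, comparison of Laurent coefficients gives $g(\nu)=\varrho^{\nu}g_0(\nu)$. The term $k=N$ may be added to \eqref{G} without changing the difference in \eqref{spectral}. Inserting the Fourier series then yields the method of images:
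\begin{equation}\label{images}
(\exp(\A_n))_{ij}=\sum_{m\in\Z}\Big(\varrho^{\,i-j-\nu_m}g(\nu_m)-\varrho^{\,i-j-\nu_m'}g(\nu_m')\Big),
\end{equation}
where $\nu_m=|i-j+2mN|$ and $\nu_m'=|i+j+2mN|$. Since $1\le i,j<N$, both $\nu_m$ and $\nu_m'$ are at least $|i-j|+2N\max\{|m|-1,0\}$. Hence all powers of $\varrho$ in \eqref{images} have modulus at most $1$, and the terms with $|m|\ge2$ sum to $\OO(e^{-2p})$. The six remaining terms are computed by Lemma \ref{free} and repeated squaring.

\emph{Case 2: $N\eta\le2p$.} Put $D=|a+\bar c|$. From $\re(ac)=2s^2-|ac|$ we obtain
\[
D^2=(|a|-|c|)^2+4s^2 .
\]
Thus $D\ge2s$. By dissipativity, the scalar factor in \eqref{similar} has modulus at most $\exp(2p-(D-2s))$. If $D-2s\ge3p$, we return $0$. If $D-2s\le4p$, then $1+D^2\le33p^2(1+s^2)$, and so
\[
\frac{|z|}{1+s^2}\le17p^2\kappa(\A_n).
\]
We round $z$ with error $2^{-4p}$, keeping its real part nonnegative, and use \eqref{lip} and Theorem \ref{symalg} with $4p$ in place of $p$. Since the scalar factor is at most $e^{2p}<2^{3p}$, formula \eqref{similar} gives the entry with error $\OO(2^{-p})$.
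\end{proof}

For real off-diagonal entries, much less damping is needed.

\begin{cor}\label{real}
For every fixed $\gamma>0$, the entry problem is solvable in polynomial time for the matrices in $\CC_\gamma$ with real $a$ and $c$.
\end{cor}
\begin{proof}
If $ac\ge0$, then $D=|a|+|c|$ and $\kappa(\A_n)\le1/2$. If $ac<0$, then $s=0$ in the preceding proof. Theorem \ref{symalg} is then called only when $D\le4p$, and in that case $|z|\le(1+4p)^{1/\gamma}$. All other steps take polynomial time.
\end{proof}

\section{Hardness below the threshold}\label{sec:hard}

Computing the permanent $\per(\B)$ of a zero--one matrix $\B$ is \#P-complete \cite{Valiant}. We reduce it to the entry problem in three steps. The permanent is first written as an exponential sum whose phase is an even polynomial of high degree. This sum is then transformed into one with a quartic phase, and the quartic sum is identified with an entry of $\exp(\mu\K_n)$. The weight in the first two steps is
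\[
V_\sigma(x)=\exp(-\pi x^2/H^2)\,\ee(\sigma x),\qquad H\ge2,\quad -1\le\sigma\le1 .
\]
This function and its first two derivatives are bounded on $\mathbb{R}$ by an absolute constant.

\subsection{Permanents as exponential sums}

The next lemma stores independent choices in the residues of one integer, an idea used by Manders and Adleman \cite{MA}. It also uses the classical fact that a function with prime period $q$ agrees with a polynomial of low degree modulo powers of $q$; see \cite{Wilson} for a sharp form.

\begin{lem}\label{step1}
Given $r\ge2$, one can compute, in time polynomial in $r$, integers $P\ge7^{r^2}$, $H\ge P^2$ and $d\ge4$, and an even polynomial $Q\in\mathbb{Q}[x]$ of degree at most $2d$ with $Q(0)=0$, such that the following holds. The integer $d$ is bounded by a polynomial in $r$, and for each $\B\in\{0,1\}^{r\times r}$ one can compute in polynomial time a rational $\sigma_{\B}\in[-1,1]$ with
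\[
\sum_{h\in\Z}V_{\sigma_\B}(h)\,\ee(Q(h))=\frac HP\per(\B)+\OO(1).
\]
\end{lem}
\begin{proof}
\emph{Encoding.} Let $q_{uv}$, $1\le u,v\le r$, be the first $r^2$ primes that are at least $7$, and let $P$ be their product. Let $\Gamma_{uv}$, $\Gamma'_u$, $\Gamma''_v$ be the $r^2+2r$ distinct numbers $(r+3)^l$, $0\le l<r^2+2r$, in any order, and put $U=(r+3)^{r^2+2r}$. Define an odd function $f_{uv}:\Z\to\Z$ of period $q_{uv}$ by
\[
f_{uv}(1)=2\Gamma_{uv}+\Gamma'_u+\Gamma''_v,\qquad f_{uv}(2)=2\Gamma_{uv},\qquad f_{uv}(3)=\Gamma_{uv},
\]
and by $f_{uv}=0$ on the residues other than $\pm1,\pm2,\pm3$. Put
\[
F(h)=\sum_{u,v}f_{uv}(h),\qquad Y_\B=\sum_{u,v}(1+\B_{uv})\Gamma_{uv}+\sum_u\Gamma'_u+\sum_v\Gamma''_v .
\]
In $F(h)-Y_\B$, the coefficient of each power of $r+3$ has modulus at most $\max\{4,r+1\}\le r+2$. Hence $|F(h)-Y_\B|<U$, and $F(h)=Y_\B$ holds only if all these coefficients vanish.

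The coefficient of $\Gamma_{uv}$ vanishes exactly when $h\equiv3\pmod{q_{uv}}$ if $\B_{uv}=0$, and exactly when $h\equiv1$ or $2\pmod{q_{uv}}$ if $\B_{uv}=1$. The remaining conditions then say that every row and every column contains exactly one position $(u,v)$ with $h\equiv1\pmod{q_{uv}}$. By the Chinese remainder theorem,
\begin{equation}\label{count}
\#\{h\bmod P:\ F(h)=Y_\B\}=\per(\B).
\end{equation}

\emph{Counting by a Gaussian sum.} Put $\varepsilon=1/(2PU)$, $H=P/\varepsilon$ and $\sigma_\B=-\varepsilon Y_\B$. On a residue class $h\equiv h_0\pmod P$, the number $\omega=\varepsilon(F(h)-Y_\B)$ is constant. It is either $0$ or satisfies $\varepsilon\le|\omega|\le1/(2P)$. Poisson summation gives
\[
\sum_{h\equiv h_0}e^{-\pi h^2/H^2}\ee(\omega h)=\frac HP\sum_{k\in\Z}\ee(kh_0/P)\exp\big(-\pi H^2(\omega-k/P)^2\big).
\]
For $k\ne0$ we have $|\omega-k/P|\ge|k|\varepsilon$. So the sum over $k$ is $1+\OO(e^{-\pi P^2})$ if $\omega=0$, and $\OO(e^{-\pi P^2})$ otherwise. Since $\log H=\OO(P)$, we have $He^{-\pi P^2}=\OO(1)$. Summing over the classes and using \eqref{count}, we get
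\begin{equation}\label{gausscount}
\sum_{h\in\Z}V_{\sigma_\B}(h)\,\ee(\varepsilon hF(h))=\frac HP\per(\B)+\OO(1).
\end{equation}

\emph{A polynomial phase.} Let $m=\lceil\log_2(r^2H^2)\rceil$. Let $\tilde f_{uv}(h)$ be $q_{uv}^m\varepsilon f_{uv}(h)$ rounded towards zero to an integer. This function is still odd and has period $q_{uv}$. Thus
\[
\Theta(h)=h\sum_{u,v}q_{uv}^{-m}\tilde f_{uv}(h)
\]
is even, and $|\Theta(h)-\varepsilon hF(h)|\le|h|/H^2$. Replacing $\varepsilon hF(h)$ by $\Theta(h)$ therefore changes the left side of \eqref{gausscount} by $\OO(1)$.

Let $\Delta$ be the forward difference operator. If $f:\Z\to\Z$ has an odd prime period $q$, then the binomial theorem gives $\Delta^qf(h)\equiv f(h+q)-f(h)=0\pmod q$. The function $q^{-1}\Delta^qf$ is again integer-valued with period $q$, so $\Delta^{qm}f\equiv0\pmod{q^m}$ by induction. Also,
\[
\Delta^k(hf(h))=h\,\Delta^kf(h)+k\,\Delta^{k-1}f(h+1).
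\]
It follows that $\Delta^{2d+1}\Theta$ is integer-valued for $d=m\max_{u,v}q_{uv}$.

Let $Q$ be the polynomial of degree at most $2d$ that interpolates $\Theta$ at $-d,\ldots,d$. It is even by uniqueness, and $Q(0)=0$. The function $\Theta-Q$ vanishes at $2d+1$ consecutive integers, and its difference of order $2d+1$ is integer-valued. By recursion in both directions, $\Theta-Q$ is integer-valued on $\Z$, that is, $\ee(Q(h))=\ee(\Theta(h))$. Finally, $\max q_{uv}$ and $\log H$ are $\OO(r^2\log r)$, so $d$ is polynomially bounded and all computations take polynomial time.
\end{proof}

\subsection{Reduction to a quartic phase}

Let $\phi(y)=y^2/2+y^4/4$. For real $u$, let $y(u)$ be the real solution of $y+y^3=u$, and let $\psi(u)=uy(u)-\phi(y(u))$ be the Legendre transform of $\phi$. Then $\psi'(u)=y(u)$, and Lagrange inversion gives
\begin{equation}\label{psi}
\psi(u)=\sum_{l\ge1}\psi_lu^{2l},\qquad \psi_l=\frac{(-1)^{l-1}}{2l(2l-1)}\binom{3l-3}{l-1},\qquad \frac1{4l^2}\le|\psi_l|\le8^l,
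\end{equation}
for $u^2<1/8$. Poisson summation and stationary phase turn a sum with phase $\phi$ into a sum with phase $-T\psi(h/M)$, where $T$ and $M$ are scaling parameters. None of the $\psi_l$ vanishes. We can therefore use separate blocks of digits of the single number $T$ to prescribe many coefficients of the new phase modulo $1$.

\begin{lem}\label{step2}
Let $H\ge2$ and $d\ge4$ be integers, and let $Q\in\mathbb{Q}[x]$ be even, of degree at most $2d$, with $Q(0)=0$. Put $M=d^3(8H^4)^{d+1}$. In time polynomial in $d$, $\log H$ and the bit length of $Q$, one can compute a rational number $T\ge M^6$ such that, for all $\sigma\in[-1,1]$,
\begin{equation}\label{quartic}
S(\sigma):=\sum_{x\in\Z+\frac12}V_\sigma\Big(\frac{M^2x}T\Big)\,\ee\Big(T\phi\Big(\frac{Mx}T\Big)\Big)
=\frac{\sqrt T}M\,\ee\Big(\frac18\Big)\Big(\sum_{h\in\Z}V_\sigma(h)\,\ee(Q(h))+\OO(1)\Big).
\end{equation}
\end{lem}
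\begin{proof}
\emph{Choice of $T$.} Write $Q(x)+x^2/2=\sum_{l=1}^d\alpha_lx^{2l}$. For $l=d,d-1,\ldots,1$ in turn, let $T_l$ be the unique number with
\[
\frac{M^{2l}}{|\psi_l|}\le T_l<\frac{2M^{2l}}{|\psi_l|},\qquad (T_d+\cdots+T_l)\frac{\psi_l}{M^{2l}}+\alpha_l\in\Z,
\]
and put $T=T_1+\cdots+T_d$. Each partial sum $T_d+\cdots+T_l$ has the form $(k-\alpha_l)M^{2l}/\psi_l$ with an integer $k$, and $T_1+\cdots+T_l\le8d^3M^{2l}$ by \eqref{psi}. So all these numbers are rational and are computed in polynomial time. Moreover,
\[
M^6\le8^{-d}M^{2d}\le T\le8d^3M^{2d}\le M^{2d+1}.
\]
For an integer $h$ with $|h|\le H^2$, the distance from $T\psi(h/M)+Q(h)+h^2/2$ to $\Z$ is at most
\begin{align*}
\sum_{l=2}^d(T_1+\cdots+T_{l-1})|\psi_l|\frac{h^{2l}}{M^{2l}}+\sum_{l>d}T|\psi_l|\frac{h^{2l}}{M^{2l}}
&\le\frac{8d^3}{M^2}\sum_{l=2}^d(8H^4)^l+8d^3M^{2d}\sum_{l>d}\Big(\frac{8H^4}{M^2}\Big)^l\\
&\le\frac{Cd^3(8H^4)^{d+1}}{M^2}=\frac CM .
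\end{align*}
Since $\ee(h^2/2)=(-1)^h$, this proves
\begin{equation}\label{phase}
(-1)^h\,\ee\big(-T\psi(h/M)\big)=\ee(Q(h))+\OO(1/M),\qquad |h|\le H^2 .
\end{equation}

\emph{Poisson summation.} Fix a smooth function $\chi:\mathbb{R}\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Put $X=T/M$ and $w(y)=\chi(y)V_\sigma(My)$, so that $\|w\|_{C^2}\le CM^2$. Inserting the factor $\chi(x/X)$ into $S(\sigma)$ changes it by at most
\[
CX\exp\big(-\pi M^2/(4H^2)\big)\le CM^{2d}e^{-M}=\OO(1),
\]
where we used $d\le\log M$. Poisson summation over $\Z+\frac12$ now gives
\begin{equation}\label{poisson}
S(\sigma)=X\sum_{h\in\Z}(-1)^hJ(h/M)+\OO(1),\qquad J(u)=\int_{\mathbb{R}} w(y)\,\ee\big(T(\phi(y)-uy)\big)\,\mathrm{d}y .
\end{equation}
If $|u|>3$, then $|\phi'(y)-u|\ge|u|/3$ on the support of $w$, and two integrations by parts give $|J(u)|\le CM^2/(Tu)^2$. Hence
\begin{equation}\label{far}
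\sum_{|h|>3M}|J(h/M)|\le CM^3/T^2 .
\end{equation}

\emph{Stationary phase.} Let $|u|\le3$ and $y_*=y(u)$. The substitution
\[
v=(y-y_*)\big(1+y_*^2+(y+y_*)^2/2\big)^{1/2}
\]
satisfies $\phi(y)-uy=-\psi(u)+v^2/2$. It is smooth in $(y,u)$. Its derivative in $y$ is positive, because $v\,\partial_yv=\phi'(y)-\phi'(y_*)$ and $\partial_yv=(1+3y_*^2)^{1/2}$ at $y_*$. Since $(y,u)$ ranges over a fixed compact set,
\[
J(u)=\ee(-T\psi(u))\int_{\mathbb{R}} f(v)\,\ee(Tv^2/2)\,\mathrm{d}v,
\]
where $f$ is smooth and supported in a fixed interval, $\|f\|_{C^2}\le CM^2$, and $f(0)=w(y_*)(1+3y_*^2)^{-1/2}$. With $\hat f(\xi)=\int f(v)\ee(-\xi v)\,\mathrm{d}v$, the Fresnel formula reads
\[
\int_{\mathbb{R}} f(v)\,\ee(Tv^2/2)\,\mathrm{d}v=\frac{\ee(1/8)}{\sqrt T}\int_{\mathbb{R}}\hat f(\xi)\,\ee\Big(-\frac{\xi^2}{2T}\Big)\,\mathrm{d}\xi .
\]
Here $|\ee(-\xi^2/(2T))-1|\le3|\xi|/\sqrt T$. Also $\int|\xi\hat f(\xi)|\,\mathrm{d}\xi\le CM^2$, by the Cauchy--Schwarz inequality and Plancherel's theorem. Therefore
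\begin{equation}\label{near}
J(u)=\frac{\ee(1/8-T\psi(u))}{\sqrt T}\,\frac{w(y(u))}{\sqrt{1+3y(u)^2}}+\OO\Big(\frac{M^2}T\Big),\qquad |u|\le3 .
\end{equation}

\emph{Conclusion.} Put $y_h=y(h/M)$ and $W_h=w(y_h)(1+3y_h^2)^{-1/2}$. Since $T\ge M^6$, relations \eqref{poisson}--\eqref{near} give
\[
S(\sigma)=\frac{\sqrt T}M\,\ee\Big(\frac18\Big)\Big(\sum_{|h|\le3M}(-1)^h\,\ee\big(-T\psi(h/M)\big)W_h+\OO(1)\Big).
\]
If $W_h\ne0$, then $|y_h|\le1$ and so $M|y_h|\ge|h|/2$. Thus $|W_h|\le\exp(-\pi h^2/(4H^2))$, and the terms with $|h|>H^2$ contribute $\OO(1)$. The same is true of the sum on the right of \eqref{quartic}. For $|h|\le H^2$ we have $|y_h|\le H^2/M\le1/2$ and $|My_h-h|=M|y_h|^3\le1/M$. Hence $W_h=V_\sigma(h)+\OO(1/M)$. Together with \eqref{phase}, this shows that the two sums over $|h|\le H^2$ differ by $\OO(H^2/M)=\OO(1)$.
\end{proof}

\subsection{Quartic sums as entries of the exponential}

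We now realize a given quartic sum by the low frequencies of $\exp(\mu\K_n)$. The size $n$ can be arbitrarily large, while $\re(\mu)$ grows like $n^2$ and $|\mu|$ at most like $n^4$. These two rates produce the exponent $1/2$.

\begin{lem}\label{step3}
Let $W\ge1$ and $\alpha,\beta\in[0,1]$ be rational, and let $N=n+1\ge\max\{8,W^4\}$ be even. In time polynomial in the bit length of these data, one can compute a rational $\mu$ with
\[
\re(\mu)\ge\frac{N^2}{13W^2},\qquad |\mu|\le\frac{N^4}{10},
\]
such that, for every $\xi\in[-\frac14,\frac14]$ and every integer $\ell$ with $|\ell-N\xi|\le1$,
\[
N\,(\exp(\mu\K_n))_{N/2,\,N/2+\ell}=\sum_{x\in\Z+\frac12}e^{-\pi x^2/W^2}\,\ee(\xi x+\alpha x^2+\beta x^4)+\OO(1).
\]
\end{lem}
\begin{proof}
Put $\omega=2\pi/N<1$, and note that $|\ell|<N/2$. For $i=N/2$ and $j=N/2+\ell$, the product $\sin(i\theta_k)\sin(j\theta_k)$ vanishes for even $k$ and equals $\cos(\ell\theta_k)$ for odd $k$. With $x=\pm k/2$, formula \eqref{spectral} becomes
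\begin{equation}\label{middle}
N\,(\exp(\mu\K_n))_{N/2,\,N/2+\ell}=\sum_{x\in\Z+\frac12,\ |x|<N/2}\exp\big(-\mu(2-2\cos\omega x)\big)\,\ee(\ell x/N).
\end{equation}
Choose an integer $m$ with $|4m-\alpha-12\beta/\omega^2|\le3$, and first take $\mu=s+\ii t$ with
\[
s=\frac{\pi}{W^2\omega^2}=\frac{N^2}{4\pi W^2},\qquad t=\frac{2\pi(4m-\alpha)}{\omega^2}.
\]
Then $|4m-\alpha|\,\omega^2\le15$, so $|t|\le30\pi/\omega^4<N^4/16$. For $x\in\Z+\frac12$ we have $4x^2\in\Z$ and $|x|\ge\frac12$. Taylor's formula therefore gives
\begin{align*}
-\frac t{2\pi}(2-2\cos\omega x)&=-(4m-\alpha)x^2+\frac{(4m-\alpha)\omega^2}{12}x^4+\OO(\omega^2x^6)\\
&\equiv\alpha x^2+\beta x^4+\OO(x^6/N^2)\pmod 1 .
\end{align*}
For $|x|<N/2$, both $s(2-2\cos\omega x)$ and $\pi x^2/W^2$ are at least $x^2/W^2$, by \eqref{cos}, and they differ by $\OO(x^4/N^2)$. Thus corresponding terms of \eqref{middle} and of the quartic sum differ by at most
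\[
Ce^{-x^2/W^2}\big(x^6/N^2+|x|/N\big).
\]
These differences add up to $\OO(W^7/N^2+W^2/N)=\OO(1)$. The terms of the quartic sum with $|x|>N/2$ are at most $e^{-\pi|x|/2}$ in modulus, so they also contribute $\OO(1)$. Finally, we round $\mu$ to a rational number with error at most $1/N$, without decreasing its real part. The stated bounds on $\mu$ hold, and by \eqref{lip} the left side of \eqref{middle} changes by at most $4$.
\end{proof}

\subsection{The threshold}

We can now state the main theorem.

\begin{thm}\label{main}
Given $r\ge1$, one can compute in time polynomial in $r$ an integer $n_0$ with the following property. For every odd $n\ge n_0$, one can compute in time polynomial in $r$ and $\log n$ rational complex numbers $\mu$ and $\lambda$ such that:
\begin{enumerate}
\item[i)] $\re(\mu)\ge n^2/n_0$, $\ 4|\mu|\le n^4$, $\ \kappa(\mu\K_n)\le n_0$ and $|\lambda|\le n/10$;
\item[ii)] for every $\B\in\{0,1\}^{r\times r}$ there is an index $j_\B$, computable in time polynomial in $r$ and $\log n$, with
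\[
\Big|\lambda\,(\exp(\mu\K_n))_{(n+1)/2,\;j_\B}-\per(\B)\Big|\le\frac1{10}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Adding an identity block to $\B$ preserves the permanent, so we may assume that $r$ exceeds any fixed constant. Take $P,H,d,Q$ from Lemma \ref{step1} and then $M,T$ from Lemma \ref{step2}. The sum $S(\sigma_\B)$ in \eqref{quartic} is the quartic sum of Lemma \ref{step3} with
\[
W=\frac{HT}{M^2},\qquad \alpha=\frac{M^2}{2T},\qquad \beta=\frac{M^4}{4T^3},\qquad \xi=\frac{\sigma_\B M^2}T .
\]
These numbers lie in the required ranges because $T\ge M^6$, and only $\xi$ depends on $\B$. Put $n_0=\lceil13W^4\rceil$. For odd $n\ge n_0$, take $\mu$ from Lemma \ref{step3} and put $j_\B=N/2+\lfloor N\xi\rfloor$. The bounds on $\mu$ in i) follow from that lemma, and
\[
\kappa(\mu\K_n)=\frac{2|\mu|}{1+4\re(\mu)^2}\le9W^4\le n_0 .
\]
The three lemmas together give
\[
N\,(\exp(\mu\K_n))_{N/2,\,j_\B}=\frac{\sqrt T}M\,\ee\Big(\frac18\Big)\Big(\frac HP\per(\B)+\OO(1)\Big).
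\]
Put $\lambda_0=NMP\,\ee(-1/8)/(H\sqrt T)$. Since $H\ge P^2$, we have $|\lambda_0|\le N/P$, and $\lambda_0$ times the entry equals $\per(\B)+\OO(1/P)$. Let $\lambda$ be rational with $|\lambda-\lambda_0|\le1/100$. The entry has modulus at most $1$ and $P\ge7^{r^2}$, so the remaining assertions hold for large $r$.
\end{proof}

\begin{cor}\label{dichotomy}
Fix $\gamma\ge0$.
\begin{enumerate}
\item[i)] If $\gamma\ge1/2$, the entry problem on $\CC_\gamma$ is solvable in polynomial time.
\item[ii)] If $\gamma<1/2$, the entry problem on $\CC_\gamma$ is \#P-hard. This holds even for absolute error $1/n$ and for the matrices $\mu\K_n\in\CC_\gamma$ with complex $\mu$ and $\|\mu\K_n\|_2\le n^4$. The problem is solvable in polynomial time if and only if every function in \#P is computable in polynomial time.
\end{enumerate}
\end{cor}
\begin{proof}
For $\gamma\ge1/2$, every matrix in $\CC_\gamma$ satisfies $|a|+|c|\le(1+|a+\bar c|)^2$. Hence $\kappa(\A_n)\le2$, and Theorem \ref{alg} applies.

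For $\gamma<1/2$, fix an integer $k\ge\max\{1,1/(2-4\gamma)\}$ and use Theorem \ref{main} with $n=2n_0^k+1$. Then $\log n$ is bounded by a polynomial in $r$. The matrix $\mu\K_n$ is dissipative, and
\[
(2|\mu|)^\gamma\le n^{4\gamma}\le n^2/n_0\le\re(\mu),
\]
so it belongs to $\CC_\gamma$. If $x$ approximates the entry in Theorem \ref{main} with error $1/n$, then $|\lambda x-\per(\B)|\le1/5$. Thus one entry determines the permanent.

It remains to prove the ``if'' part. The only step in Theorem \ref{alg} whose cost depends on $\kappa(\A_n)$ is the evaluation of \eqref{G}. Each term of that sum has modulus at most $1$ and is computable in polynomial time. We round the terms to the working precision and scale their real and imaginary parts to integers. The sums of the positive parts and of the negative parts of these integers are then \#P functions of the input.
\end{proof}

The transition is narrower than the powers in \eqref{class} show. Theorem \ref{alg} gives polynomial time whenever $\kappa(\A_n)$ is bounded by a fixed power of $\log(2+\|\A_n\|_2)$. On the other hand, for fixed $\delta>0$ we may take $\log n\ge(\log n_0)^{1/\delta}$ in Theorem \ref{main}. Since $\|\mu\K_n\|_2\ge n$, the problem is \#P-hard under the restriction $\kappa(\A_n)\le\exp\big((\log(2+\|\A_n\|_2))^\delta\big)$.

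The banded approximation of \cite{TH} is a short list of numbers from which every entry can be read off. Because $\mu$ does not depend on $\B$, Theorem \ref{main} also limits all representations of this kind.

\begin{cor}\label{format}
Fix $0\le\gamma<1/2$. Suppose that for every rational matrix $\mu\K_n\in\CC_\gamma$ there exists a Boolean circuit that maps $(i,j)$ to $(\exp(\mu\K_n))_{ij}$ with absolute error $1/n$, and whose size is bounded by a fixed polynomial in the bit length of $(n,\mu)$. Then every \#P function has circuits of polynomial size, and the polynomial hierarchy collapses.
\end{cor}
\begin{proof}
For each $r$, take the circuit of the one matrix used in the proof of Corollary \ref{dichotomy}. Precede it by the computation of $j_\B$, and follow it by multiplication by $\lambda$ and rounding. This is a circuit of polynomial size for the permanent of $r\times r$ zero--one matrices. The first assertion follows from \cite{Valiant}. In particular $\mathrm{NP}\subset\mathrm{P/poly}$, which collapses the polynomial hierarchy by the Karp--Lipton theorem \cite{KarpLipton}.
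\end{proof}

Any format that uses polynomially many bits and returns entries in polynomial time yields such circuits. The hard exponentials are exactly Toeplitz minus Hankel by \eqref{spectral}, so the difficulty lies in their generating vectors.

\section{Applications to discretized differential equations}\label{sec:pde}

\subsection{Heat and convection--diffusion equations}

We consider homogeneous Dirichlet conditions, a mesh size $\Delta x$, and exact integration of the semi-discrete system over a time $\Delta t$.

\begin{exa}
Central differences for $u_t=\nu u_{xx}-vu_x$, with $\nu>0$ and real $v$, give a dissipative matrix with $a+c=-b=2\nu\Delta t/(\Delta x)^2$ and $a-c=v\Delta t/\Delta x$. Since $|a|+|c|=\max\{|a+c|,|a-c|\}$,
\[
\kappa(\A_n)\le\frac12\max\Big\{1,\frac{|v|\Delta x}{2\nu}\Big\}.
\]
Thus the cost in Theorem \ref{alg} is polynomial in $L$, $p$ and the mesh P\'eclet number, for every $\Delta t$. For upwind differences $a,c\ge0$, so $\kappa(\A_n)\le1/2$ for all values of the parameters.
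\end{exa}

\begin{exa}
For the equation $u_t=(\varepsilon+\ii)u_{xx}$ with $0<\varepsilon\le1$, the matrix is $\mu\K_n$ with $\mu=(\varepsilon+\ii)\Delta t/(\Delta x)^2$, and $\kappa(\mu\K_n)\le(\Delta x)^2/(\varepsilon^2\Delta t)$. Entries are therefore computable in polynomial time when $\varepsilon\ge\Delta x/\sqrt{\Delta t}$, although these matrices lie in no fixed sector of half-angle less than $\pi/2$ about the negative axis.
\end{exa}

On a box in $m$ dimensions, the corresponding matrix is a Kronecker sum of $m$ dissipative tridiagonal Toeplitz matrices. An entry of its exponential is a product of $m$ one-dimensional entries, each of modulus at most $1$. The same conclusions therefore hold with a cost that is also polynomial in $m$.

\subsection{Undamped equations}

In Section \ref{sec:hard}, damping serves only to select the low frequencies. A source term can do the same. The solution of $\mathbf{U}'=\A_n\mathbf{U}+\mathbf{f}$, $\mathbf{U}(0)=0$, at time $1$ is $\varphi_1(\A_n)\mathbf{f}$, where
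\[
\varphi_1(\A_n)=\int_0^1\exp(\tau\A_n)\,\mathrm{d}\tau .
\]
We need a rational approximation of $e^{-x}$ with simple real poles. Approximations with real poles and much faster convergence are known \cite{SSV}, but the following elementary version suffices.

\begin{lem}\label{rational}
In time polynomial in $p$, one can compute real rational numbers $w_k$ and $\delta_k\ge1$ such that $|e^{-x}-\sum_kw_k/(x+\delta_k)|\le2^{-p}$ for all $x\ge0$.
\end{lem}
\begin{proof}
With $y=1/(1+x)$ we have $e^{-x}=yf(y)$, where $f(y)=y^{-1}e^{1-1/y}$ extends smoothly to $[0,1]$. On the disc $|\zeta-y|\le y/2$ we have $\re(1/\zeta)\ge2/(3y)$. By Cauchy's estimate,
\[
|f^{(p)}(y)|\le p!\,(2/y)^{p+1}e^{1-2/(3y)}\le(Cp)^{2p}.
\]
By Jackson's theorem \cite{Cheney}, for $m\ge2p$ the error of best uniform approximation of $f$ on $[0,1]$ by polynomials of degree less than $m$ is at most $(C/m)^p\max|f^{(p)}|$. Interpolation at the Chebyshev points loses a factor $\OO(\log m)$. So for a suitable $m=\OO(p^2)$ we can compute rationals $f_l$ with $|f_l|\le2^{\OO(m)}$ and $|e^{-x}-\sum_{l=1}^mf_l(1+x)^{-l}|\le2^{-p-1}$.

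Replacing $(1+x)^{-l}$ by $\prod_{k=1}^l(1+k\varepsilon+x)^{-1}$ causes an error of at most $l^2\varepsilon$. We take $\varepsilon=2^{-C'm}$ with a sufficiently large integer constant $C'$, and expand in partial fractions with $\delta_k=1+k\varepsilon$.
\end{proof}

\begin{thm}\label{undamped}
Let the matrix data and indices be given in binary and $p$ in unary. Computing an entry with absolute error $2^{-p}$ is \#P-hard, under polynomial-time Turing reductions, for each of the following:
\begin{enumerate}
\item[i)] $\varphi_1(\A_n)$, where $\A_n$ is a skew-Hermitian tridiagonal Toeplitz matrix;
\item[ii)] the exponential of a skew-Hermitian block tridiagonal Toeplitz matrix with $2\times2$ blocks;
\item[iii)] the exponential of a real skew-symmetric block tridiagonal Toeplitz matrix with $4\times4$ blocks.
\end{enumerate}
\end{thm}
\begin{proof}
For i), we reduce from the problem in Corollary \ref{dichotomy}, where $\mu=s+\ii t$ and $s>0$. By Lemma \ref{rational} and the spectral theorem,
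\[
\Big\|\exp(\mu\K_n)-\sum_k\frac{w_k}s\exp(\ii t\K_n)\Big(\frac{\delta_k}s\I-\K_n\Big)^{-1}\Big\|_2\le2^{-p}.
\]
There are polynomially many terms, and their coefficients have polynomial bit length. So it suffices to compute the entries of each term to polynomially many bits. For $\delta=\delta_k/s$, the matrix $\A_n=\ii t(\K_n-\delta\I)$ is skew-Hermitian, tridiagonal and Toeplitz. From $\exp(\A_n)=\I+\varphi_1(\A_n)\A_n$ we get
\[
\exp(\ii t\K_n)(\delta\I-\K_n)^{-1}=e^{\ii t\delta}\big((\delta\I-\K_n)^{-1}-\ii t\,\varphi_1(\A_n)\big).
\]
If $2\cosh\eta=2+\delta$ with $\eta>0$, then for $i\le j$
\[
\big((\delta\I-\K_n)^{-1}\big)_{ij}=\frac{e^{-(j-i)\eta}(1-e^{-2i\eta})(1-e^{-2(N-j)\eta})}{2\sinh(\eta)\,(1-e^{-2N\eta})},
\]
and this is computable in polynomial time. This proves i).

For ii), let $\A_n$ be as in i) and let $\varepsilon>0$. The matrix
\[
\mathbf{S}=\begin{bmatrix}\A_n&\varepsilon\I\\-\varepsilon\I&\mathbf{0}\end{bmatrix}
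\]
is skew-Hermitian. Two applications of Duhamel's formula, in which all exponentials are unitary, show that the upper right block of $\exp(\mathbf{S})$ differs from $\varepsilon\varphi_1(\A_n)$ by at most $\varepsilon^2/2$ in norm. With $\varepsilon=2^{-p-1}$, an entry of $\exp(\mathbf{S})$ with error $\varepsilon^2$ thus gives an entry of $\varphi_1(\A_n)$ with error $2^{-p}$. Interleaving the two sets of coordinates makes $\mathbf{S}$ block tridiagonal Toeplitz with $2\times2$ blocks.

For iii), replace every entry $x+\ii y$ in ii) by the block $\left[\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right]$. This commutes with the exponential and maps skew-Hermitian matrices to real skew-symmetric ones.
\end{proof}

\section{Conclusion}\label{sec:concl}

We studied when an entry of the exponential of a dissipative complex tridiagonal Toeplitz matrix can be computed in time polynomial in the length of its description and in the number of digits. This is possible when the damping is at least of the order of the square root of the off-diagonal entries, with or without symmetry. For any smaller fixed power the problem is \#P-hard in the worst case, and the exponential has no general compact representation with fast access to entries unless the polynomial hierarchy collapses. The threshold is the point at which the quartic term of the discrete dispersion relation becomes significant on the frequencies that survive the damping. Without damping, we proved hardness for $\varphi_1$ and for exponentials of block matrices. We leave open the complexity of a single entry of $\exp(\ii t\K_n)$ for real $t$, where all frequencies contribute and our reduction cannot isolate the low ones.

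\end{document}
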